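\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,latexsym}

\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\AAA}{{\mathcal A}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\www}{\widetilde}
\newcommand{\oooo}{\overline}
\newcommand{\uuuu}{\underline}
\newcommand{\pr}{{\rm pr}}
\newcommand{\supp}{{\rm supp}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{examples}[lemma]{Examples}
\numberwithin{equation}{section}

\begin{document}

\title[The discriminant of finite games]
{The discriminant of finite games in products of projective
spaces, and explicit generic games}
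\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Generic finite games, transversality, discriminants,
dual defect}

\begin{abstract}
Hertling and Vuji\'c embedded the mixed strategy combinations of a
finite game into a product of real projective spaces. They showed that
the boundary hyperplanes and the indifference hypersurfaces are smooth
and maximally transversal for all games outside a semialgebraic set of
codimension at least one. This paper determines that set of
non-generic games, for $m\geq 2$ players with at least two pure
strategies each. It has codimension exactly one at each of its points.
The irreducible components of its Zariski closure are classified by
linear inequalities, and a closed formula gives their degrees.
The paper also gives an explicit game $U_*$ such that $U+U_*$ is
generic for every game $U$ with integer utilities. So games with
rational utilities can be approximated by generic games in
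deterministic polynomial time. Finally, it determines under which
linear relations between the utility functions of the players almost
all games remain generic. The zero-sum relation is one of them.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{c1}

Every finite game in normal form has a Nash equilibrium in mixed
strategies \cite{Na51}. Finer statements, such as the oddness of the
number of equilibria \cite{Wi71}\cite{Ha73} or the bound on the number
of totally mixed equilibria \cite{MM97}, are made for {\it generic}
games. In order to use them, one would like to know which games are
excluded and how one can write down games which are not excluded.

Fix a set $\AAA=\{1,...,m\}$ of $m\geq 2$ players and for player $i$ a
set $\{s^i_0,...,s^i_{n_i}\}$ of $n_i+1\geq 2$ pure strategies. The
games with these data form a real vector space $\UU$. Hertling and
Vuji\'c \cite{HV24} embed the mixed strategy combinations into
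$\P^\AAA W=\prod_i\P^{n_i}\R$. There they consider the boundary
hyperplanes, the hyperplanes at infinity, and the hypersurfaces on
which a player is indifferent between two pure strategies. A game is
generic if all of these are smooth and if they are transversal as far
as the obvious relations between them allow. By
\cite[Theorem 3.1]{HV24}, the set $\DD\subset\UU$ of the other games
is semialgebraic of codimension at least one. The proof uses Sard's
theorem. It gives neither the equations of $\DD$ nor a game outside of
$\DD$.

Our main result Theorem \ref{t3.2} determines $\DD$. A {\it subsystem}
consists of $r_i$ independent indifference equations of each player
$i$, restricted to an intersection $\prod_i\P^{a_i}$ of some of the
hyperplanes. We show that the discriminant variety of a subsystem is a
hypersurface if and only if the numbers $a_i$ and $r_i$ satisfy the
linear inequalities \eqref{3.1}--\eqref{3.3}, and in this case we give
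its degree. These hypersurfaces are pairwise different, and they are
precisely the irreducible components of the Zariski closure of $\DD$.
The real set $\DD$ has codimension one at each of its points, and it
fills the real part of its Zariski closure up to a set of codimension
at least two. For example, for three players with two pure strategies
each there are $67$ components, of total degree $120$.

The second result Theorem \ref{t3.4} gives explicit generic games.
With $n:=n_1+...+n_m$, define a game $U_*$ by
\begin{equation}\label{1.1}
U^i_*(s^1_{j_1},...,s^m_{j_m}):=2^{-((n+1)i+j_1+...+j_m)^2}.
\end{equation}
Then $U+U_*$ is generic for {\it every} game $U$ with integer
utilities. Hence one can compute in deterministic polynomial time a
generic game near a given game with rational utilities. Also, for every
real game $U$, the game $U+tU_*$ is generic for all but finitely many
$t\in\R$ (Corollary \ref{t6.1}).

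The third result Theorem \ref{t3.5} concerns the subspaces of $\UU$
which are defined by relations $\sum_ic_iU^i=0$. It says for which of
them the theorem of Hertling and Vuji\'c remains true. It remains true
for zero-sum games. It fails for games with identical utility functions
if $m\geq 3$, although almost all of those have only regular equilibria
\cite{SMK17}.

Several kinds of single subsystems have been studied before. If only
one player contributes equations, one obtains a hyperdeterminant. Its
existence criterion and its degree are due to Gelfand, Kapranov and
Zelevinsky \cite[ch.~14]{GKZ94}. The case $a_i=r_i=n_i$ belongs to the
totally mixed equilibria. Abo, Portakal and Sodomaco \cite{APS25}
introduced its discriminant variety, and Neuhaus, Portakal, Sodomaco
and Tung \cite{NPST26} completed the determination of its components
and their degrees, see also \cite{PSS26}. Pokidkin \cite{Po25} treated
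discriminants of sparse systems with at least as many equations as
unknowns. The set $\DD$ involves also the systems with equations of
several players and with fewer equations than unknowns. For them the
inequalities and the closed degree formula seem to be new. General
combinatorial descriptions of the dual defect \cite{FI16} and of the
degree \cite{MT11} of toric discriminants exist, but we do not use
them. Esterov \cite{Es13} proved a complex purity theorem for systems
with fixed Newton polytopes, which is analogous to a part of Theorem
\ref{t3.2} (b).

The proof of Theorem \ref{t3.2} uses two classical tools, the Cayley
trick and Katz's Hessian criterion for dual varieties, see
\cite{GKZ94}. The main work is to decide when the Hessian can be
nondegenerate and to show, also over $\R$, that the other subsystems
are superfluous. The idea behind Theorem \ref{t3.4} is the relation
between discriminants and unimodular triangulations
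\cite[ch.~10]{GKZ94}, together with sorting of monomials as in
\cite[ch.~14]{St96}. The point here is that one small weight function
works for all subsystems at once.

Section \ref{c2} fixes the notations and introduces subsystems.
Section \ref{c3} states the three theorems. Section \ref{c4} collects
facts on quadratic forms and on Chern classes. The sections \ref{c5},
\ref{c6} and \ref{c7} contain the proofs.

\section{Generic games and their subsystems}\label{c2}

This section recalls the notion of genericity from \cite{HV24} and
translates it into a condition on critical points. The field $K$ is
$\R$ or $\C$. A real vector space and its complexification get the same
name where no confusion is possible.

\begin{definition}\label{t2.1}
(a) The set of players is $\AAA=\{1,...,m\}$ with $m\geq 2$. Player $i$
has the set $S^i=\{s^i_j\,|\,j\in J^i_0\}$ of pure strategies, where
$J^i_0=\{0,...,n_i\}$ and $n_i\geq 1$. Put $S:=\prod_iS^i$,
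$\UU:=(\R^S)^m$ and $\UU_\C:=(\C^S)^m$. An element $U=(U^1,...,U^m)$ of
$\UU$ or $\UU_\C$ is a real or complex {\it game}.

Let $W^i$ be the vector space with basis $S^i$ and coordinates
$\gamma^i_j$, $j\in J^i_0$, and let $\P^\AAA W:=\prod_i\P W^i$. The
multilinear form on $W^1\times...\times W^m$ which extends $U^i$ is
called $V^i$. For $x=(x^1,...,x^m)$, the tuple $x^{-i}$ arises by
omitting $x^i$, and in $V^i(y^i,x^{-i})$ the vector $y^i$ stands in the
$i$-th place.

(b) Put $\gamma^i_\infty:=\sum_{j\in J^i_0}\gamma^i_j$. Choose for each
$i$ a set $T^i\subset J^i_0\cup\{\infty\}$ and a set $R^i$ of pairs
$(j,k)$ with $j<k$ which is the edge set of a forest on $J^i_0$. The
forms
\begin{equation}\label{2.1}
\gamma^i_j\quad(i\in\AAA,\ j\in T^i),\qquad
V^i(s^i_j-s^i_k,x^{-i})\quad(i\in\AAA,\ (j,k)\in R^i)
\end{equation}
are a {\it good family}. It is {\it transversal over $K$} if the
differentials of its members are linearly independent at each common
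zero $x$ over $K$ with all $x^i\neq 0$.

(c) A real game is {\it generic} if all good families are transversal
over $\R$. A real or complex game is {\it $\C$-generic} if all good
families are transversal over $\C$. The real games which are not
generic form the set $\DD\subset\UU$. The complex games which are not
$\C$-generic form the set $\DD_\C\subset\UU_\C$. Clearly
$\DD\subset\DD_\C$.
\end{definition}

The zero sets in $\P^\AAA W$ of the forms \eqref{2.1} are the
hypersurfaces $H^{i,j}$ and $H^{i,(j,k)}$, as they are described in
\cite[(5.4)--(5.6), (5.10)]{HV24}. By homogeneity, transversality can
be tested in affine charts. Therefore $\DD$ is exactly the exceptional
set which is constructed in \cite[section 5]{HV24}.

Any $n_i+1$ of the $n_i+2$ forms $\gamma^i_j$ are linearly independent.
So a good family is automatically transversal if $|T^i|>n_i$ for some
$i$ or if all $R^i$ are empty. The other good families lead to the
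following objects.

\begin{definition}\label{t2.2}
(a) A {\it subsystem} is a tuple $\tau=(L^i,Y^i)_{i\in\AAA}$ of
subspaces of the spaces $W^i$ of the shape
$$L^i=\bigcap_{j\in T^i}\ker\gamma^i_j,\qquad
Y^i={\rm span}\bigl(s^i_j-s^i_k\,|\,(j,k)\in R^i\bigr),$$
where $|T^i|\leq n_i$ and where the $R^i$ are forests, not all empty.
Put
\begin{gather*}
a_i:=\dim L^i-1,\quad r_i:=\dim Y^i=|R^i|,\quad
a:=\sum_ia_i,\quad r:=\sum_ir_i,\\
N:=a+r-1,\quad B:=\{i\,|\,r_i>0\},\quad
X:=\prod_i\P L^i,\quad Y:=\bigoplus_iY^i.
\end{gather*}
If $B=\{i\}$, the indifference equations do not involve $x^i$. In this
case we always replace $L^i$ by the line spanned by $s^i_0$, so that
$a_i=0$. For $i\in B$, the subsystem $\tau_i$ arises from $\tau$ by
replacing all $Y^k$ with $k\neq i$ by $0$ and $L^i$ by this line.

(b) A {\it pair} for $\tau$ is an element
$(x,y)\in\prod_iL^i\times Y$ with all $x^i\neq0$ and with $y\neq 0$. It
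is {\it full} if $y^i\neq 0$ for all $i\in B$. It is a {\it singular
pair} of the game $U$ if it is a critical point of
\begin{equation}\label{2.2}
\Phi_U:\prod_iL^i\times Y\to K,\qquad
\Phi_U(x,y):=\sum_{i\in\AAA}V^i(y^i,x^{-i}).
\end{equation}

(c) $\nabla_\tau\subset\UU_\C$ is the Zariski closure of the set of
games which have a full singular pair for $\tau$ over $\C$.
\end{definition}

The replacement of $L^i$ in the case $B=\{i\}$ does not affect the
existence of singular pairs, and it does not increase $N$.

\begin{lemma}\label{t2.3}
(a) $\DD$ is closed and semialgebraic, and $\DD_\C$ is Zariski closed.

(b) A real game is in $\DD$ if and only if it has a real singular pair
for some subsystem. A complex game is in $\DD_\C$ if and only if it has
a complex singular pair for some subsystem.
\end{lemma}

{\bf Proof:}
(a) A good family fails to be transversal where its members and the
maximal minors of their Jacobian matrix vanish. This is a closed
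algebraic subset of $\P^\AAA W\times\UU$, respectively of its
complexification. Now project along the projective variety $\P^\AAA W$.

(b) The linear forms in \eqref{2.1} are independent and cut out
$\prod_iL^i$. So transversality fails at a common zero $x$ if and only
if a nontrivial linear combination of the other forms, restricted to
$\prod_iL^i$, is critical at $x$. As $R^i$ is a forest, the vectors
$s^i_j-s^i_k$ with $(j,k)\in R^i$ are a basis of $Y^i$. So these
combinations are the functions $\Phi_U(\cdot,y)$ with $y\neq 0$.
Finally, $x\in\prod_iL^i$ is a common zero if and only if the
derivative of $\Phi_U$ with respect to $y$ vanishes.
\hfill$\Box$

\section{The discriminant and explicit generic games}\label{c3}

This section states the results. The sets $\AAA$ and $S$ are as in
section \ref{c2}. The next definition singles out the subsystems which
matter.

\begin{definition}\label{t3.1}
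(a) A subsystem $\tau$ is {\it admissible} if
\begin{align}
2(r-1)&\leq N,\label{3.1}\\
2(a_k+r_k)&\leq N\quad\textup{for all }k\in\AAA\textup{ with }
B\neq\{k\},\label{3.2}\\
2(a_k+a_l+1)&\leq N\quad\textup{if }B=\{k,l\}\textup{ with }k\neq l.
\label{3.3}
\end{align}

(b) Let $h_0,...,h_m$ be variables, and put
$u_k:=h_0+h_1+...+h_m-h_k$ for $k\in\AAA$. The integer $c(\tau)$ is the
coefficient of $h_0h_1^{a_1}\cdots h_m^{a_m}$ in the power series
\begin{equation}\label{3.4}
\prod_{k=1}^m(1-h_k)^{a_k+1}\Bigl(\frac{u_k}{1-u_k}\Bigr)^{r_k}.
\end{equation}
\end{definition}

\begin{theorem}\label{t3.2}
(a) For each subsystem $\tau$, the variety $\nabla_\tau$ is
irreducible. If $\tau$ is not admissible, it has codimension at least
two. If $\tau$ is admissible, it is the zero set of a homogeneous
polynomial $\Delta_\tau$ with integer coefficients which is irreducible
over $\C$. Different admissible subsystems give different
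hypersurfaces.

(b) $\DD_\C$ is the zero set of the {\rm discriminant}
$$\Delta:=\prod_{\tau\ {\rm admissible}}\Delta_\tau.$$

(c) A real game is in $\DD$ if and only if it has a real full singular
pair for an admissible subsystem. The set $\DD$ has dimension
$\dim\UU-1$ at each of its points. Its Zariski closure in $\UU_\C$ is
$\DD_\C$. The set $(\DD_\C\cap\UU)-\DD$ has codimension at least two in
$\UU$.

(d) Let $\tau$ be admissible, and put $e_i:=a_i+r_i-r$. Then
\begin{equation}\label{3.5}
\deg\Delta_\tau=c(\tau)-\sum_i(-1)^{e_i}(e_i+1)\,c(\tau_i).
\end{equation}
The sum is empty if $|B|=1$. If $|B|\geq 2$, it runs over those
$i\in B$ for which $e_i\geq 0$ and $\tau_i$ is admissible.
\end{theorem}

Theorem \ref{t3.2} contains \cite[Theorem 3.1]{HV24}. It also shows
that no factor of $\Delta$ can be omitted, since every polynomial which
vanishes on $\DD$ is a multiple of $\Delta$.

\begin{examples}\label{t3.3}
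(i) Let $m=2$. For $B=\{1,2\}$, the inequalities \eqref{3.1} and
\eqref{3.3} contradict each other. For $B=\{1\}$, admissibility means
$\dim Y^1=\dim L^2$, and $\Delta_\tau$ is the determinant of $V^1$ on
$Y^1\times L^2$. The case $B=\{2\}$ is symmetric.

(ii) Let $m=3$ and $n_1=n_2=n_3=1$. Each $L^i$ is $W^i$ or one of three
lines. The table lists the admissible subsystems up to permutations of
the players. The last column counts the permuted ones, too.
$$\begin{array}{c|c|c|c}
(r_1,r_2,r_3)&(a_1,a_2,a_3)&\deg\Delta_\tau&\textup{number}\\ \hline
(1,0,0)&(0,0,0)&1&27\\
(1,0,0)&(0,1,1)&2&3\\
(1,1,0)&(0,0,1)&2&27\\
(1,1,1)&(1,1,0)&3&9\\
(1,1,1)&(1,1,1)&6&1
\end{array}$$
So $\Delta$ has $67$ irreducible factors and degree $120$. The last
factor is the Nash discriminant in \cite{APS25}.

(iii) Let $m\geq 3$ and $a_i=r_i=n_i$ for all $i$, and put
$n=\sum_in_i$. Admissibility means $2n_k<n$ for all $k$. Then all $e_i$
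are negative, and $\deg\Delta_\tau$ is the coefficient of
$h_0\prod_kh_k^{n_k}$ in
$$\Bigl(nh_0+\sum_k(n-2n_k-1)h_k\Bigr)\prod_ku_k^{n_k}.$$
This is the formula in \cite[Corollary 5.10]{NPST26}.

(iv) The sum in \eqref{3.5} is needed. A subsystem with $m=4$,
$(r_i)=(1,1,0,0)$ and $(a_i)=(1,0,1,1)$ is admissible, with $e_1=0$ and
$e_2=-1$. Here $\deg\Delta_\tau=c(\tau)-c(\tau_1)=8-2=6$.
\end{examples}

The second theorem gives a sufficient condition for $\Delta(U)\neq0$
which involves each utility separately. For a prime $p$, the $p$-adic
absolute value on $\Q$ is normalized by $|p|_p=p^{-1}$.

\begin{theorem}\label{t3.4}
Let $p$ be a prime and $n=\sum_in_i$. For $i\in\AAA$ and
$\uuuu j=(j_1,...,j_m)\in\prod_kJ^k_0$ put
$$g(i,\uuuu j):=(n+1)i+j_1+...+j_m.$$
Let $U$ be a game with rational utilities such that
\begin{equation}\label{3.6}
|U^i(s^1_{j_1},...,s^m_{j_m})|_p=p^{\,g(i,\uuuu j)^2}
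\quad\textup{for all }i\textup{ and }\uuuu j.
\end{equation}
Then $U$ is $\C$-generic, and in particular generic.
\end{theorem}

For a linear subspace $\Gamma\subset\R^m$, consider the class of games
$$\UU(\Gamma):=\Bigl\{U\in\UU\,\Big|\,\sum_ic_iU^i=0
\textup{ for all }c\in\Gamma\Bigr\}.$$
Write $\supp(c):=\{i\,|\,c_i\neq0\}$.

\begin{theorem}\label{t3.5}
(a) Suppose that
\begin{equation}\label{3.7}
|\supp(c)|\geq 2+\sum_{k\notin\supp(c)}n_k\quad
\textup{for all }c\in\Gamma-\{0\}.
\end{equation}
Then $\Delta$ does not vanish identically on $\UU(\Gamma)$. So
$\DD\cap\UU(\Gamma)$ has codimension at least one in $\UU(\Gamma)$.

(b) If \eqref{3.7} fails, $\DD$ contains a nonempty open subset of
$\UU(\Gamma)$.
\end{theorem}

The case $\Gamma=0$ is again \cite[Theorem 3.1]{HV24}. The zero-sum
games belong to $\Gamma=\R\cdot(1,...,1)$, which satisfies \eqref{3.7}.
For the games with $U^1=...=U^m$, condition \eqref{3.7} holds only if
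$m=2$.

The proofs follow in the sections \ref{c5} to \ref{c7}, after the
preparations in section \ref{c4}.

\section{Quadratic forms and zeros of sections}\label{c4}

This section gives two ways to find a nondegenerate element in a linear
space of quadratic forms, and it recalls a formula from intersection
theory. A quadratic form and its symmetric bilinear form get the same
name.

\begin{theorem}\label{t4.1}
(Frobenius--K\"onig, see e.g. \cite{Mi78})
Let some of the positions in an $N\times N$ matrix be called free.
Suppose that $|I|+|I'|\leq N$ for all nonempty sets
$I,I'\subset\{1,...,N\}$ such that $I\times I'$ contains no free
position. Then there is a permutation $\sigma$ such that all positions
$(\nu,\sigma(\nu))$ are free.
\end{theorem}

Part (b) of the next lemma is the symmetric version of an argument of
Flanders \cite{Fl62} on spaces of matrices of bounded rank.

\begin{lemma}\label{t4.2}
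(a) Suppose in Theorem \ref{t4.1} that the set of free positions is
symmetric. Then there is an invertible symmetric matrix which vanishes
at all other positions.

(b) Let $\QQ$ be a linear space of quadratic forms on a complex vector
space $E$ of dimension $N$. Let $q\in\QQ$ have maximal rank, and let
$v\neq 0$ be in the radical of $q$. Then $q'(v,v)=0$ for all
$q'\in\QQ$, and the space
$$v^\perp:=\{v'\in E\,|\,q'(v,v')=0\textup{ for all }q'\in\QQ\}$$
has dimension bigger than $N/2$.
\end{lemma}

{\bf Proof:}
(a) Fill the free positions symmetrically with indeterminates. In the
determinant, the monomial of $\sigma$ determines the cycles of $\sigma$
up to their orientations. So all permutations with this monomial have
the same sign, and the monomial does not cancel.

(b) Choose a complement $E_0$ of the radical of $q$ and a basis of
$E_0$. Let $q'\in\QQ$. Let $G$ and $G'$ be the matrices of $q$ and $q'$
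on $E_0$. For $w$ in the radical, let $b_w$ be the column vector of
$q'(w,\cdot)|_{E_0}$. For small $\varepsilon$, the matrix
$G+\varepsilon G'$ is invertible, and $q+\varepsilon q'$ has rank at
most $\dim E_0$. So the Schur complement vanishes,
$$\varepsilon\,q'(v,w)-\varepsilon^2\,b_v^t(G+\varepsilon G')^{-1}b_w=0.$$
This gives $q'(v,w)=0$ for all $w$ in the radical, and
$b_v^tG^{-1}b_v=0$. Thus $q'(v,\cdot)$ is determined by $b_v$, and the
vectors $b_v$ for $q'\in\QQ$ form an isotropic subspace for $G^{-1}$.
Its dimension is the codimension of $v^\perp$, and it is at most
$\frac12\dim E_0<\frac N2$.
\hfill$\Box$

\begin{theorem}\label{t4.3}
(Excess intersection formula, \cite[sections 6.3 and 14.1]{Fu98})
Let $Z$ be a smooth complex projective variety of pure dimension $d$,
and let $s$ be a section of a vector bundle $F$ of rank $d$ on $Z$.
Suppose that the zero scheme of $s$ is smooth, with connected
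components $C$. Then the derivative of $s$ embeds the normal bundle
$N_C$ into $F|_C$, and
$$\int_Zc_d(F)=\sum_C\int_Cc_{\dim C}(F|_C/N_C).$$
\end{theorem}

\section{Proof of Theorem \ref{t3.2}}\label{c5}

First we show that only admissible subsystems are needed. The argument
is linear algebra, so it works over both fields.

\begin{lemma}\label{t5.1}
Let $U$ be a game over $K$. Let $\tau$ have minimal $N$ among the
subsystems for which $U$ has a singular pair over $K$. Then each such
pair for $\tau$ is full, and $\tau$ is admissible.
\end{lemma}

{\bf Proof:}
A singular pair stays singular if some of the spaces $L^k$ and $Y^k$
are replaced by smaller ones which still contain it. So by minimality,
no singular pair for $\tau$ lies in a smaller subsystem. In particular,
each singular pair is full. Fix one.

For $k\in B$, let $\www Y^k\subset Y^k$ be a hyperplane which arises by
deleting an edge from $R^k$. For $k\in\AAA$, let
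$\www L^k\subset L^k$ be a hyperplane which arises by adding an index
to $T^k$. The space $\www Y^k$ is allowed in a subsystem, and so is
$\www L^k$ if it is not $0$.

Suppose that one of the inequalities \eqref{3.1}--\eqref{3.3} fails.
Write its left side as $2d$, so $2d>N$. We split the $N+m+1$ variables
of $\Phi_U$ into a group $z$ of $d+1$ variables and the group $w$ of
the other $N+m-d$ variables, and we choose $m$ scalings of $w$:
\begin{list}{}{}
\item[\eqref{3.1}:] $z=y$. Scale each $x^i$.
\item[\eqref{3.2}:] $z=(x^k,y^k)$. Scale $(x^i,y^i)$ for each
$i\neq k$, and scale $y^{-k}$.
\item[\eqref{3.3}:] $z=(x^k,x^l)$. Scale $y^k$, scale $y^l$, and scale
each $x^i$ with $i\neq k,l$.
\end{list}
In each case \eqref{2.2} shows
$$\Phi_U=\sum_{\nu=0}^dz_\nu G_\nu(w),$$
where each $G_\nu$ is homogeneous with respect to each of the scalings.
Let $w_0$ be the $w$-part of the fixed singular pair. Then all $G_\nu$
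vanish at $w_0$. By Euler's relation, the differentials $dG_\nu(w_0)$
vanish on the $m$ tangent vectors of the scalings. These vectors are
independent, because the pair is full and because $B\neq\{k\}$ in the
case \eqref{3.2}. So the $dG_\nu(w_0)$ span a space of dimension at
most $N-d$. Therefore the vectors $z$ for which $(z,w_0)$ is a critical
point of $\Phi_U$ form a space of dimension at least
$(d+1)-(N-d)\geq 2$. Every hyperplane contains such a vector $z\neq0$.

In the case \eqref{3.1}, choose $z$ with $y^k\in\www Y^k$ for some
$k\in B$. In the case \eqref{3.2} with $r_k=0$, choose $z$ in
$\www L^k$. Both times we obtain a singular pair in a smaller
subsystem.

In the case \eqref{3.2} with $r_k>0$, choose $z=(x^k,y^k)$ with
$y^k\in\www Y^k$. If $x^k\neq0$, we obtain a singular pair in a smaller
subsystem. If $x^k=0$, then $y^k\neq 0$ and
$\Phi_U(z,w)=V^k(y^k,x^{-k})$ for all $w$. The derivative of this
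function in $w$ vanishes at $w_0$, and its derivative in $y^k$ vanishes
because all $G_\nu(w_0)=0$. So $U$ has a singular pair for $\tau_k$.

In the case \eqref{3.3}, choose $z=(x^k,x^l)$ with $x^k\in\www L^k$. If
both entries are nonzero, we obtain a singular pair in a smaller
subsystem. If $x^k=0$, then $x^l\neq 0$ and
$\Phi_U(z,w)=V^k(y^k,x^{-k})$, and as before $U$ has a singular pair
for $\tau_k$. If $x^l=0$, it has one for $\tau_l$.

Each of these outcomes contradicts the minimality of $N$.
\hfill$\Box$

\medskip
Next we fix a subsystem $\tau$ and study $\Phi_U$ near a complex pair.
The torus $(\C^*)^{m+1}$ acts freely on the pairs by
$(x^k,y^k)\mapsto(t_kx^k,t_0t_ky^k)$. It multiplies $\Phi_U$ by
$t_0t_1\cdots t_m$, so it preserves singular pairs. From now on we
identify the pairs in one orbit. The quotient $M$ is a
$\P^{r-1}$-bundle over $X$. It is smooth and irreducible of dimension
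$N$.

Fix a pair $(x,y)$ and decompositions $L^k=\C x^k\oplus X^k$. For
$\xi=(\xi^k)\in\bigoplus_kX^k$ and $\eta\in Y$, multilinearity gives
\begin{equation}\label{5.1}
\Phi_U(x+\xi,\eta)=\alpha(\eta)+\sum_k\beta_k(\xi^k,\eta)
+\sum_{k<l}\psi_{kl}(\xi^k,\xi^l,\eta)+...,
\end{equation}
where the omitted terms have order at least three in $\xi$. The forms
$V^i$ are arbitrary, and $V^i(\eta^i,\cdot)$ does not involve $\xi^i$.
So, as $U$ varies, the forms
$$\alpha\in Y^*,\quad\beta_k\in(X^k\otimes Y/Y^k)^*,\quad
\psi_{kl}\in(X^k\otimes X^l\otimes Y/(Y^k+Y^l))^*$$
take arbitrary values, independently of one another. The pair $(x,y)$
is singular if and only if $\alpha=0$ and $\beta_k(\cdot,y)=0$ for all
$k$. These are $r+\sum_{k:\,y\notin Y^k}a_k$ independent linear
conditions on $U$. As $a_k=0$ in the case $B=\{k\}$, we obtain:
\begin{equation}\label{5.2}
\begin{minipage}{0.85\textwidth}
If a pair is full or has at least two nonzero entries $y^i$, the games
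for which it is singular form a subspace of codimension $N+1$.
\end{minipage}
\end{equation}

Now let $(x,y)$ be full. Put $\oooo Y:=Y/\C y$, and let $\oooo Y^k$ be
the image of $Y^k$ in $\oooo Y$. Identify $\oooo Y$ with a complement
of $\C y$ in $Y$. Then $(\xi,\eta)\mapsto(x+\xi,y+\eta)$ is a chart of
$M$ on the $N$-dimensional space $E:=\bigoplus_kX^k\oplus\oooo Y$. Let
$\varphi_U$ be the function $\Phi_U$ in this chart. The singular pairs
in the chart are the common zeros of $\varphi_U$ and $d\varphi_U$. If
$(x,y)$ is singular, the quadratic part of $\varphi_U$ at $0$ is
\begin{equation}\label{5.3}
q(\xi,\eta)=\sum_k\beta_k(\xi^k,\eta)
+\sum_{k<l}\theta_{kl}(\xi^k,\xi^l),\qquad
\theta_{kl}:=\psi_{kl}(\cdot,\cdot,y).
\end{equation}
We call it the {\it Hessian} of the pair. The Hessians of all games for
which $(x,y)$ is singular form a linear space $\QQ$. In this space,
$\beta_k$ is an arbitrary bilinear form on
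$X^k\times\oooo Y/\oooo Y^k$. The bilinear form $\theta_{kl}$ is
arbitrary if $B\not\subset\{k,l\}$, and it is $0$ otherwise. All these
forms are independent of one another.

\begin{lemma}\label{t5.2}
$\QQ$ contains a nondegenerate form if and only if $\tau$ is
admissible.
\end{lemma}

{\bf Proof:}
All forms in $\QQ$ vanish on $\oooo Y$, which has dimension $r-1$, and
on $X^k\oplus\oooo Y^k$, which has dimension $a_k+r_k$ if
$B\neq\{k\}$. If $B=\{k,l\}$, then $\oooo Y^k\cap\oooo Y^l$ is the line
spanned by the class of $y^k$, and all forms vanish on the sum of this
line with $X^k\oplus X^l$. An isotropic subspace of a nondegenerate
form has dimension at most $N/2$. So \eqref{3.1}--\eqref{3.3} are
necessary. Now let $\tau$ be admissible. We distinguish three cases.

{\it The case $B=\{i\}$.} With respect to the blocks $\oooo Y$ and
$X^k$, $k\neq i$, the space $\QQ$ consists of all symmetric matrices
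with vanishing diagonal blocks. A nonempty set $I\times I'$ without
free position lies in one diagonal block. Each block has size at most
$N/2$ by \eqref{3.1} and \eqref{3.2}. So Lemma \ref{t4.2} (a) applies.

{\it The case $|B|=2$}, say $B=\{1,2\}$. Write
$\oooo Y=Y_0\oplus Y_1\oplus Y_2$ with
$Y_0=\oooo Y^1\cap\oooo Y^2$ and $\oooo Y^i=Y_0\oplus Y_i$. The three
summands have dimensions $1$, $r_1-1$ and $r_2-1$. Choose an adapted
basis of $E$, and consider the blocks
$$E':=X^1\oplus X^2\oplus\oooo Y,\quad X^3,\quad...,\quad X^m.$$
All positions outside of the diagonal blocks are free. Inside of the
diagonal blocks, the pairings of $X^1$ with $Y_2$ and of $X^2$ with
$Y_1$ are free, and all other entries vanish. Again a nonempty set
$I\times I'$ without free position lies in one diagonal block. If this
is the block of $X^k$, then $|I|+|I'|\leq 2a_k\leq N$.

Suppose that it is the block of $E'$. If $I$ contains a basis vector of
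$X^1$, then $I'$ contains none of $Y_2$. So the elements of $I$ in
$X^1$ and the elements of $I'$ in $Y_2$ number together at most
$\max(a_1,r_2-1)$. The same holds with $I$ and $I'$ exchanged, and
similarly for $X^2$ and $Y_1$. Thus
\begin{align*}
|I|+|I'|&\leq2\bigl(1+\max(a_1,r_2-1)+\max(a_2,r_1-1)\bigr)\\
&=2\max(a_1+a_2+1,\ a_1+r_1,\ a_2+r_2,\ r-1)\leq N.
\end{align*}
So Lemma \ref{t4.2} (a) applies.

{\it The case $|B|\geq3$.} Now all $\theta_{kl}$ are arbitrary. For
$k\neq l$ we have $y\notin Y^k+Y^l$, so
$\oooo Y^k\cap\oooo Y^l=0$. Therefore, for fixed $k$, the pairing of
$\oooo Y^k$ with $\bigoplus_{l\neq k}X^l$ given by $q\in\QQ$ is
arbitrary. The sum of \eqref{3.1} and \eqref{3.2} gives
$r_k\leq a-a_k$. So for all $q$ in a nonempty Zariski open subset of
$\QQ$, the radical of $q$ meets $\oooo Y^k$ only in $0$. Choose $q$ of
maximal rank with this property for all $k$.

Suppose that $v=(\xi,\eta)\neq0$ is in the radical of $q$. If $\xi=0$,
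then $\eta\notin\oooo Y^k$ for all $k$. Varying the forms $\beta_k$, we
find $v^\perp\subset\oooo Y$. If $\xi^k\neq0$ for some $k$, we use that
all forms in $\QQ$ vanish at $v$, by Lemma \ref{t4.2} (b). Varying
$\theta_{kl}$ and $\beta_k$, we find $\xi^l=0$ for $l\neq k$ and
$\eta\in\oooo Y^k$. Then each $(\www\xi,\www\eta)\in v^\perp$ satisfies
$\theta_{kl}(\xi^k,\www\xi^l)=0$ and $\beta_k(\xi^k,\www\eta)=0$ for
all $l\neq k$ and all choices of these forms. Hence
$v^\perp\subset X^k\oplus\oooo Y^k$. In both cases
$\dim v^\perp\leq N/2$, which contradicts Lemma \ref{t4.2} (b). So $q$
is nondegenerate.
\hfill$\Box$

\medskip
Now we prove the four parts of Theorem \ref{t3.2}.

\medskip
{\bf Proof of (a):}
Let $I_\tau\subset M\times\UU_\C$ be the set of all $(p,U)$ such that
$p$ is a full singular pair of $U$. By \eqref{5.2}, it is a vector
bundle over the open set of full pairs. It is smooth and irreducible of
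dimension $\dim\UU-1$. The closure of its image under the projection
$\pr:I_\tau\to\UU_\C$ is $\nabla_\tau$. So $\nabla_\tau$ is an
irreducible cone which is defined over $\Q$.

Linearize the equations $\varphi_U=0$ and $d\varphi_U=0$ in the chart
centered at $p$. This shows that the tangent space of $I_\tau$ at
$(p,U)$ is
\begin{equation}\label{5.4}
\{(v,U')\in E\times\UU_\C\,|\,\varphi_{U'}(0)=0,\
2q(v,\cdot)+d\varphi_{U'}(0)=0\}.
\end{equation}
So $\pr$ is an immersion at $(p,U)$ if and only if the Hessian $q$ is
nondegenerate. The dimension of $\nabla_\tau$ is the maximal rank of
the differential of $\pr$. By Lemma \ref{t5.2}, $\nabla_\tau$ is a
hypersurface if $\tau$ is admissible, and it has codimension at least
two otherwise.

Let $\tau$ be admissible. The points of $I_\tau$ with degenerate
Hessian form a subvariety of dimension at most $\dim\UU-2$. So there is
a dense Zariski open set $\nabla^0_\tau\subset\pr(I_\tau)$ of smooth
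points of $\nabla_\tau$ above which all Hessians are nondegenerate. Let
$p=(x,y)$ be a full singular pair of $U\in\nabla_\tau^0$. By
\eqref{5.4}, the tangent hyperplane of $\nabla_\tau$ at $U$ is the
kernel of the linear form $U'\mapsto\Phi_{U'}(x,y)$. This form is the
element
\begin{equation}\label{5.5}
(y^i\otimes x^{-i})_{i\in\AAA}\in(W^1\otimes...\otimes W^m)^m=\UU_\C^*,
\end{equation}
where $y^i\otimes x^{-i}$ is $x^1\otimes...\otimes x^m$ with $y^i$ in
place of $x^i$. The line spanned by \eqref{5.5} determines $\C x^k$ for
each $k$ with $B\neq\{k\}$, so it determines $x\in X$ and then $p$. We
record this:
\begin{equation}\label{5.6}
\begin{minipage}{0.85\textwidth}
Each $U\in\nabla^0_\tau$ has exactly one full singular pair for $\tau$,
and its Hessian is nondegenerate.
\end{minipage}
\end{equation}
The pairs which occur in \eqref{5.6} are dense in $M$. So the
differentials of $\Delta_\tau$ at the points of $\nabla_\tau$ span the
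same space as all elements \eqref{5.5}, namely
$\bigoplus_{i\in B}\bigl(Y^i\otimes\bigotimes_{k\neq i}L^k\bigr)$. This
space determines all $Y^i$ and all $L^k$ with $B\neq\{k\}$. Therefore
$\nabla_\tau$ determines $\tau$.
\hfill$\Box$

\medskip
{\bf Proof of (b):}
By Lemma \ref{t2.3}, $\DD_\C$ contains each $\nabla_\tau$. By Lemma
\ref{t2.3} (b) and Lemma \ref{t5.1}, each point of $\DD_\C$ lies in
$\nabla_\tau$ for an admissible $\tau$.
\hfill$\Box$

\medskip
{\bf Proof of (c):}
The first statement follows from Lemma \ref{t2.3} (b) and Lemma
\ref{t5.1} with $K=\R$. So $\DD$ is the union of the sets
$\DD_\tau:=\pr(I_\tau(\R))$ for admissible $\tau$.

The set $I_\tau(\R)$ is a real manifold of dimension $\dim\UU-1$. Its
fiber over a real full pair is a real vector space whose
complexification is the fiber of $I_\tau$. By Lemma \ref{t5.2}, the
determinant of the Hessian is a nonzero polynomial on this fiber. So
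$\pr$ is an immersion on a dense open subset of $I_\tau(\R)$. Hence
each neighborhood of each point of $\DD_\tau$ contains a real
submanifold of dimension $\dim\UU-1$ which lies in $\DD_\tau$. This
gives the local dimension of $\DD$. It also shows that $\DD_\tau$ is
Zariski dense in the irreducible hypersurface $\nabla_\tau$.

If $U\in\nabla^0_\tau$ is real, the pair in \eqref{5.6} is invariant
under complex conjugation. Then $x\in X$ is a real point at which
transversality fails, so $U\in\DD$. Thus $(\DD_\C\cap\UU)-\DD$ lies in
the union of the varieties $\nabla_\tau-\nabla_\tau^0$, which have
codimension at least two.
\hfill$\Box$

\medskip
{\bf Proof of (d):}
Choose general complex games $U_0$ and $U_1$, and consider the pencil
$U_t=t_0U_0+t_1U_1$ for $t=(t_0:t_1)\in\P^1$. Let
$Z\subset X\times\P^1$ be the set of all $(x,t)$ with
$\Phi_{U_t}(x,\cdot)=0$. Read $h_0$ and $h_k$ as the hyperplane classes
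of $\P^1$ and $\P L^k$. Then $Z$ is cut out by $r_k$ general members of
the base point free linear system of class $u_k$, for each $k$. By
Bertini's theorem these divisors are transversal. So $Z$ is smooth of
dimension $d:=a-r+1$, and $d\geq0$ by \eqref{3.1}.

Let $\pi:Z\to\P^1$ be the projection. Its differential $d\pi$ is a
section of $F:=\Omega_Z\otimes\pi^*T\P^1$. As $h_0^2=0$, the class
$c_d(F)$ is the part of degree $d$ of $(1+2h_0)c(\Omega_Z)$. We have
$$c(\Omega_Z)=(1-2h_0)\prod_k(1-h_k)^{a_k+1}(1-u_k)^{-r_k},
\qquad[Z]=\prod_ku_k^{r_k}.$$
Therefore
\begin{equation}\label{5.7}
\int_Zc_d(F)=c(\tau).
\end{equation}

The section $d\pi$ vanishes at $(x,t)$ if and only if $U_t$ has a
singular pair $(x,y)$ for $\tau$. The general pencil avoids any given
cone of codimension at least two. For each admissible $\tau'$, it meets
$\nabla_{\tau'}$ in $\deg\Delta_{\tau'}$ points, all in
$\nabla^0_{\tau'}$, and by (a) these points are different for different
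$\tau'$. There are three kinds of pairs.

(i) {\it Full pairs.} By \eqref{5.6}, they give $\deg\Delta_\tau$ zeros
$(x,t)$ of $d\pi$. At such a zero write the Hessian \eqref{5.3} as
$\theta(\xi)+\langle J\xi,\eta\rangle$, with a quadratic form $\theta$
and a linear map $J:\bigoplus_kX^k\to\oooo Y^*$. As it is
nondegenerate, $J$ is surjective and $\theta|_{\ker J}$ is
nondegenerate. The tangent space of $Z$ at $(x,t)$ is $\ker J$. Write
the pencil locally as $U_t+\varepsilon U'$. Then $\Phi_{U'}(x,y)\neq0$,
because the equations of $Z$ have independent differentials. On $Z$ the
function $\varepsilon$ vanishes to second order, and
$$0=\Phi_{U_t+\varepsilon U'}(x+\xi,y)
=\theta(\xi)+\varepsilon\,\Phi_{U'}(x,y)+(\textup{order}\geq3).$$
So $(x,t)$ is a nondegenerate critical point of $\pi$, that is, a
simple isolated zero of $d\pi$. If $|B|=1$, all pairs are full, and
\eqref{5.7} gives $\deg\Delta_\tau=c(\tau)$. From now on let
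$|B|\geq2$.

(ii) {\it Pairs which are not full and have at least two nonzero
entries $y^i$.} They form a subset of $M$ of dimension less than $N$.
By \eqref{5.2}, the games with such a singular pair lie in a cone of
codimension at least two. So they do not occur in the pencil.

(iii) {\it Pairs with exactly one nonzero entry $y^i$.} Such a singular
pair gives a full singular pair for $\tau_i$, so
$U_t\in\nabla_{\tau_i}$. By (a), this occurs only if $\tau_i$ is
admissible. Suppose that it is. Let
$Z_i\subset\prod_{k\neq i}\P L^k\times\P^1$ and $\pi_i:Z_i\to\P^1$ be
defined by $\tau_i$ and the same pencil. Then $\pi$ is the composition
of the projection $Z\to Z_i$ with $\pi_i$. The zeros of $d\pi$ in
question are the points above the critical points of $\pi_i$. By (i),
$\pi_i$ has $c(\tau_i)$ critical points $(x^{-i},t)$, and they are
nondegenerate.

These points depend only on $U_0^i$ and $U_1^i$. So at each of them,
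the $r-r_i$ equations of the other players are general linear forms on
$L^i$. If $e_i<0$, they have no common zero in $\P L^i$. If $e_i\geq0$,
they are independent and define a space $C\cong\P^{e_i}$, and
$Z\to Z_i$ is a $\P^{e_i}$-bundle near $C$. Then $C$ is a reduced
component of the zero scheme of $d\pi$. The bundle $\pi^*T\P^1$ is
trivial on $C$, and the derivative of $d\pi$ maps $N_C$ onto the
conormal bundle $N_C^*\subset\Omega_Z|_C$. So
$F|_C/N_C\cong\Omega_C$, and this bundle has the top Chern number
$(-1)^{e_i}(e_i+1)$.

Theorem \ref{t4.3} and \eqref{5.7} now give
$$c(\tau)=\deg\Delta_\tau+\sum_i(-1)^{e_i}(e_i+1)\,c(\tau_i),$$
with the sum as in \eqref{3.5}.
\hfill$\Box$

\section{Proof of Theorem \ref{t3.4}}\label{c6}

Suppose that $U$ satisfies \eqref{3.6} and has a complex singular pair
$(x,y)$ for a subsystem $\tau$. The conditions for a singular pair are
defined over $\Q$. By the Nullstellensatz, we can assume that $(x,y)$
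has coordinates in $\oooo\Q$. Extend $|\cdot|_p$ to a non-archimedean
absolute value on $\oooo\Q$.

First we choose bases. Put $I:=J^k_0-T^k$. If $\infty\notin T^k$, the
space $L^k$ has the basis $s^k_j$, $j\in I$. If $\infty\in T^k$, it has
the basis $s^k_j-s^k_{\min I}$, $j\in I-\{\min I\}$. Let $\mu(j)$ be
the smallest vertex of the tree in $(J^k_0,R^k)$ which contains $j$.
The space $Y^k$ has the basis $s^k_j-s^k_{\mu(j)}$, $j\neq\mu(j)$. In
all cases the basis vector with index $j$ is $s^k_j$ or
$s^k_j-s^k_{j'}$ with $j'<j$. Call the coordinates $x^k_j$ and $y^k_j$.
Then
\begin{equation}\label{6.1}
\Phi_U=\sum_{(i,\uuuu j)}b(i,\uuuu j)\cdot
y^i_{j_i}\prod_{k\neq i}x^k_{j_k},
\end{equation}
where $j_i$ runs over the indices of the basis of $Y^i$, and $j_k$ for
$k\neq i$ runs over those of the basis of $L^k$. The coefficient
$b(i,\uuuu j)$ is $U^i(s^1_{j_1},...,s^m_{j_m})$ plus a signed sum of
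values of $U^i$ with smaller index sum. By \eqref{3.6} and the
ultrametric inequality,
\begin{equation}\label{6.2}
|b(i,\uuuu j)|_p=p^{\,g(i,\uuuu j)^2}.
\end{equation}

Evaluate the terms of \eqref{6.1} at $(x,y)$. They are not all $0$,
because $y\neq0$ and all $x^k\neq0$. Let $\Sigma$ be the set of the
indices $(i,\uuuu j)$ of the terms of maximal absolute value. For each
variable $z$, the sum of the terms which contain $z$ is
$z\,\partial\Phi_U/\partial z=0$. Therefore:
\begin{equation}\label{6.3}
\textup{No variable occurs in exactly one term with index in }\Sigma.
\end{equation}

Next we show that $\Sigma$ is sorted. Take $(i,\uuuu j)$ and
$(i',\uuuu j')$ in $\Sigma$ with $i\leq i'$, and write
$g=g(i,\uuuu j)$ and $g'=g(i',\uuuu j')$. Put $P:=\AAA$ if $i=i'$, and
$P:=\AAA-\{i,i'\}$ if $i<i'$. Put
$$\delta:=\sum_{k\in P}\max(j_k-j_k',0),\qquad
\delta':=\sum_{k\in P}\max(j'_k-j_k,0).$$
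For all $k\in P$, replace $j_k$ by $\min(j_k,j_k')$ and $j_k'$ by
$\max(j_k,j_k')$. This gives again two indices in \eqref{6.1}, and it
does not change the product of the two monomials. It changes $(g,g')$
to $(g-\delta,g'+\delta)$. By \eqref{6.2}, the absolute value of the
product of the two terms is multiplied by $p^{2\delta(g'-g+\delta)}$.
This absolute value was maximal, so
$$\delta\cdot(g'-g+\delta)\leq0.$$
If $i=i'$, then $g'-g+\delta=\delta'$. So $\delta=0$ or $\delta'=0$,
which means that $\uuuu j$ and $\uuuu j'$ are comparable in the
componentwise order. If $i<i'$, then
$$g'-g+\delta=(n+1)(i'-i)+(j_i'-j_i)+(j_{i'}'-j_{i'})+\delta'
\geq n+1-n_i-n_{i'}>0.$$
So $\delta=0$, that is,
\begin{equation}\label{6.4}
j_k\leq j_k'\quad\textup{for all }k\neq i,i'\qquad\textup{if }i<i'.
\end{equation}

Let $i$ be the smallest player who occurs in $\Sigma$. The tuples
$\uuuu j$ with $(i,\uuuu j)\in\Sigma$ form a chain
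$\uuuu j^{(1)}<\uuuu j^{(2)}<...$ in the componentwise order. Write
$\uuuu j=\uuuu j^{(1)}$. If the chain has only one element, the
variable $y^i_{j_i}$ contradicts \eqref{6.3}. Otherwise choose $k$ with
$j_k<j^{(2)}_k$. All later members of the chain have $k$-th entry
bigger than $j_k$. If $k=i$, the variable $y^i_{j_i}$ again contradicts
\eqref{6.3}.

If $k\neq i$, consider $(i',\uuuu j')\in\Sigma$ with $i'>i$. For
$i'=k$, its term contains no coordinate of $x^k$. For $i'\neq k$, we
have $j_k'\geq j_k^{(2)}>j_k$ by \eqref{6.4}. So the variable
$x^k_{j_k}$ contradicts \eqref{6.3}.

Thus $U$ has no singular pair. By Lemma \ref{t2.3} (b), it is
$\C$-generic.
\hfill$\Box$

\medskip
Utilities which are large for $|\cdot|_p$ can be small as real numbers.
This leads to the following corollary.

\begin{corollary}\label{t6.1}
Let $U_*$ be the game in \eqref{1.1}.

(a) For each game $U$ with integer utilities, $U+U_*$ is $\C$-generic.

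(b) Given the table of a game $U$ with rational utilities and an
integer $k\geq1$, one can compute a $\C$-generic game with rational
utilities which differ from those of $U$ by less than $2^{-k}$. The
algorithm is deterministic. Its running time is polynomial in $k$ and
in the binary length of the table, with $m$ and the $n_i$ as part of
the input.

(c) For each $U\in\UU$, the game $U+tU_*$ is $\C$-generic for all
$t\in\R$ with at most $\deg\Delta$ exceptions.
\end{corollary}

{\bf Proof:}
(a) Integers have $2$-adic absolute value at most $1$, and
$g(i,\uuuu j)>0$. So $U+U_*$ satisfies \eqref{3.6} with $p=2$.

(b) Let $D$ be $2^k$ times the product of the denominators in $U$. The
game $U+D^{-1}U_*=D^{-1}(DU+U_*)$ is $\C$-generic by (a). The exponents
in \eqref{1.1} have absolute value at most $(m+1)^2(n+1)^2$, and
$m,n\leq|S|$.

(c) $\Delta$ is homogeneous, and $\Delta(U_*)\neq0$ by (a). So
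$\Delta(U+tU_*)$ is a polynomial in $t$ of degree $\deg\Delta$. Now
apply Theorem \ref{t3.2} (b).
\hfill$\Box$

\section{Proof of Theorem \ref{t3.5}}\label{c7}

(a) We work over $\C$. Condition \eqref{3.7} holds also for the nonzero
elements $c$ of the complexification of $\Gamma$, because $c$ has the
same support as a general real combination of its real and imaginary
parts. By Lemma \ref{t2.3} (b) and Theorem \ref{t3.2} (b), it suffices
to show for each subsystem $\tau$ that almost all games in
$\UU(\Gamma)_\C$ have no singular pair for $\tau$.

For a point of $X$ with representative $x$, consider the linear map
$${\rm ev}_x:\UU(\Gamma)_\C\to Y^*,\qquad U\mapsto\Phi_U(x,\cdot).$$
The space $\UU(\Gamma)_\C$ is spanned by the games
$(\lambda_1u,...,\lambda_mu)$ with $\lambda\in\Gamma^\perp$ and
$u\in\C^S$. So $y\in Y$ annihilates the image of ${\rm ev}_x$ if and
only if
\begin{equation}\label{7.1}
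\sum_i\lambda_i\,y^i\otimes x^{-i}=0\quad
\textup{for all }\lambda\in\Gamma^\perp.
\end{equation}
By \eqref{3.7}, no element of $\Gamma$ has support $\{i\}$. So for each
$i$ there is a $\lambda\in\Gamma^\perp$ with $\lambda_i\neq0$. Project
the $i$-th tensor factor in \eqref{7.1} to $W^i/\C x^i$. This shows
$y^i=c_ix^i$ for some $c_i\in\C$. Then \eqref{7.1} says $c\in\Gamma$.
Put $D(x):=\{i\,|\,x^i\in Y^i\}$, and for $D\subset\AAA$ put
$$\nu(D):=\dim\{c\in\Gamma\,|\,\supp(c)\subset D\}.$$
We have shown that ${\rm ev}_x$ has rank $r-\nu(D(x))$.

Over the open subset of $X$ on which ${\rm ev}_x$ is surjective, the
equation ${\rm ev}_x(U)=0$ defines transversally a submanifold of
$X\times\UU(\Gamma)_\C$. A game with a singular pair over this open
subset is a critical value of the projection of this submanifold to
$\UU(\Gamma)_\C$. By Sard's theorem, these games form a set of measure
$0$.

Now fix $D$ with $\nu:=\nu(D)>0$. By prescribing $\nu-1$ zero
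coordinates in $D$, we find $c\in\Gamma-\{0\}$ with
$\supp(c)\subset D$ and $|\supp(c)|\leq|D|-\nu+1$. Then \eqref{3.7}
gives $\sum_{k\notin D}n_k\leq|D|-\nu-1$. So the set of all $x\in X$
with $D(x)=D$ has dimension at most
$$\sum_{i\in D}(r_i-1)+\sum_{k\notin D}n_k\leq r-\nu-1.$$
This is less than the rank of ${\rm ev}_x$. Hence the games $U$ with
${\rm ev}_x(U)=0$ for some $x$ in this set lie in a proper subvariety
of $\UU(\Gamma)_\C$. This proves (a).

\medskip
(b) If an element of $\Gamma-\{0\}$ violates \eqref{3.7}, so does each
element of $\Gamma-\{0\}$ whose support is contained in its support. So
there is a $c\in\Gamma-\{0\}$ whose support $C$ is minimal with respect
to inclusion and satisfies $|C|-1\leq\sum_{k\notin C}n_k$. Fix
$i_0\in C$. By minimality, the projection
$\Gamma^\perp\to\R^{C-\{i_0\}}$ is surjective. So the functions $U^i$
for $i\in C-\{i_0\}$ can be prescribed arbitrarily within
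$\UU(\Gamma)$.

For $i\in C$ put $x^i:=s^i_1-s^i_0$ and $L^i:=Y^i:=\R x^i$. This
belongs to $T^i=\{2,...,n_i,\infty\}$ and $R^i=\{(0,1)\}$. For
$k\notin C$ put $L^k:=W^k$ and $Y^k:=0$. The functions $V^i(x)$ for
$i\in C-\{i_0\}$ are arbitrary multilinear forms in
$(x^k)_{k\notin C}$. Choose a game in $\UU(\Gamma)$ for which they are
$|C|-1$ different coordinates in an affine chart of
$\prod_{k\notin C}\P W^k$. By the implicit function theorem, they have
a common real zero for each nearby game $U\in\UU(\Gamma)$.

Because $\sum_ic_iV^i=0$, also $V^{i_0}(x)$ vanishes at this zero, and
the differentials of the restricted forms $V^i(x)$, $i\in C$, are
linearly dependent there. Up to sign, these are the indifference forms
of the chosen good family. So $U\in\DD$.
\hfill$\Box$

\begin{remark}\label{t7.1}
The point constructed in the proof of (b) lies on the hyperplanes at
infinity $H^{i,\infty}$, $i\in C$. It is not a mixed strategy
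combination. So part (b) is compatible with the generic regularity of
equilibria in games with identical utility functions in \cite{SMK17}.
\end{remark}

\end{document}
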